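\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The Least Number of Layers for Consistent Classification\\ using Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needell, Saab and Woolf classify one-bit data by letting random groups of at most $L$ bits vote, where $L$ is called the number of layers. Each vote is given by a membership index, a function of the class counts that they chose by experiment. We ask whether a better index can take the place of more layers. For data with a density on a $d$-dimensional manifold in the unit sphere of $\R^n$, it can, down to exactly $\min\{d+2,n\}$ layers. With that many, an index that ignores crowded sign patterns attains the Bayes risk in the limit, whatever the shape of the classes. With fewer, no monotone index does so for all such data, however many measurements are taken. For H\"older problems on the whole sphere, $n$ layers also attain the minimax rate.
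\end{abstract}

\section{Introduction}

This paper concerns classifiers that see data only through the signs of random linear measurements. Such data is cheap to acquire and to store \cite{BB}, and Needell, Saab and Woolf \cite{NSW} gave a way to classify it that needs nothing beyond counting. A few bits are selected at random. The training points that agree with the test point on those bits are counted class by class, and a \emph{membership index} turns the counts into votes. Layer $\ell$ uses $\ell$ bits at a time, and the votes of $L$ layers are added.

In the experiments of \cite{NSW} the index is held fixed, while $L$ rises from $1$ to $18$ as the classes become harder to tell apart. The index itself was chosen empirically. We ask how much of the need for layers is due to that choice. \emph{Can another index reach the optimal error with a number of layers that depends neither on the shape of the classes nor on the sample size? If so, what is the least such number?}

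{\bfseries Problem Formulation.} Signs do not record length, so we place the data on the unit sphere $\Sph\subset\R^n$. Let $(x,b),(x_1,b_1),\dots,(x_p,b_p)$ be independent and identically distributed in $\Sph\times\{1,\dots,G\}$. Write $\mu$ for the law of $x$, and $\eta=(\eta_1,\dots,\eta_G)$ for the class probabilities $\eta_g(x)=\PP[b=g\mid x]$. Let $A\in\R^{m\times n}$ be an independent standard Gaussian matrix and $X=[x_1\cdots x_p]$. The classifier receives $Q=\sign(AX)$, the training labels and $\sign(Ax)$, and returns a label $\widehat b_x$. Its risk and the Bayes risk are
\[
R=\PP[\widehat b_x\ne b],\qquad R^*=1-\E\max_g\eta_g(x),
\]
where the probability is over all sources of randomness. It is \emph{consistent} if $R\to R^*$ as $p\to\infty$.

For $1\le d\le n-1$, we call the distribution \emph{$d$-dimensional} if $\mu$ has a density with respect to $d$-dimensional volume on a set $M\subset\Sph$ of the following kind: $M$ is a finite union of compact $d$-dimensional $C^1$ submanifolds, possibly with boundary, whose pairwise intersections have volume zero. Nothing beyond measurability is assumed about the density or about $\eta$.

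\subsection{Contribution}

We show that the least number of layers is
\[
L_*=\min\{d+2,\,n\},
\]
in the following sense. (i) With $L_*$ layers, one simple index is consistent for every $d$-dimensional distribution. It lets a sign pattern vote only if few training points share it. (ii) With fewer layers, no monotone index is consistent for all such distributions, for any number of measurements. Monotone means that the classes are treated symmetrically and that relabeling a training point in favor of a class never hurts that class. (iii) For H\"older class probabilities on the whole sphere, the index in (i) attains the minimax rate with $L_*=n$ layers.

A fixed number of random hyperplanes produces a bounded number of cells, and these do not shrink as $p$ grows. Occasionally, however, the cell of the test point is small by accident, and the training counts reveal when this happens. The main step in (i) is to show that a cell of small \emph{mass} is nearly always concentrated around the test point, although the density may vanish on large and irregular sets.

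\subsection{Organization}

Section~\ref{sec:prior} discusses related work. Section~\ref{sec:alg} recalls the algorithm and introduces the new index. Section~\ref{sec:theory} states the results and then proves them, and Section~\ref{sec:disc} describes what remains open. Three geometric estimates are derived in the appendix.

\subsection{Prior Work}\label{sec:prior}

The analysis in \cite{NSW} treats one layer and two disjoint cones in the plane. Molitor and Needell developed hierarchical \cite{MN1} and iterated \cite{MN2} versions of the method, and analyzed the latter for point masses and simple planar configurations. We know of no earlier consistency theorem for this family of algorithms, or of a lower bound that holds across membership indices.

A group of $\ell$ bits is a random fern \cite{ferns}, that is, a tree that makes the same test at all nodes of a level. The method is therefore a forest of data-independent partitions. Such forests are known to be consistent \cite{BDL} and minimax optimal \cite{MGS,OT} when the number of cuts per tree grows with the sample. Wang and Scott \cite{WS} built a consistent ensemble from random hyperplane arrangements on the sphere, using arrangements of unbounded size. Scornet \cite{Scornet} weights each leaf by its count, which favors the crowded leaves that we discard. Trees of bounded size suffice when their coefficients are optimized jointly, as in boosting \cite{Breiman}. Here the size is bounded, and each vote depends only on the counts in its own cell.

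The use of regions of small mass also appears in the expand-and-sparsify representations of Dasgupta and Tosh \cite{DT}, which Sinha \cite{Sinha} applied to classification. There the regions are made small by tuning thresholds or by ranking real-valued measurements. Neither operation is available from $\sign(AX)$.

The closest geometric result is due to Bonnet \cite[Theorem 4.1]{Bonnet}. Confirming a heuristic of Miles, he showed that small cells of an isotropic Poisson hyperplane tessellation are asymptotically simplices with a nondegenerate shape. Our Lemma~\ref{lem:error} shares his idea of growing a cell from the moment it appears and applying dominated convergence. His notions of size are homogeneous functionals of convex bodies. We measure size by an arbitrary density on a manifold, so a small cell may be geometrically large and may meet the manifold in several places.

\section{The Proposed Classification Algorithm}\label{sec:alg}

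We first recall the procedure of \cite{NSW}. Let $L<m$. For each layer $\ell\le L$, draw $m$ distinct $\ell$-element sets $\Lambda_{\ell,1},\dots,\Lambda_{\ell,m}\subset[m]$ uniformly at random, independently of $A$ and the data. Restricting a column of $Q$ to the \emph{selection} $\Lambda_{\ell,i}$ gives a sign pattern $t$. Let $P_{g|t}$ be the number of training points of class $g$ with pattern $t$, and let $P_t=\sum_gP_{g|t}$.

By a \emph{membership index} we mean any real number $r(\ell,i,t,g)$ that is computed from $\ell$, $g$ and $P_{1|t},\dots,P_{G|t}$, and that is zero when $P_t=0$. The formula may depend on $m$ and $p$. The index of \cite{NSW} is
\begin{equation}\label{eq:old}
r(\ell,i,t,g)=\frac{P_{g|t}}{P_t}\cdot\frac{\sum_{j}|P_{g|t}-P_{j|t}|}{P_t}.
\end{equation}
We replace the second factor by a cutoff at an integer $k\ge1$, and call the result the \emph{capped index}:
\begin{equation}\label{eq:new}
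r(\ell,i,t,g)=\frac{P_{g|t}}{P_t}\cdot\one\{1\le P_t\le k\}.
\end{equation}
The rest of the method, summarized in Algorithm~\ref{alg}, is unchanged.

\begin{algorithm}[ht]
\caption{Training and classification \cite{NSW}, with a general membership index}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $Q$, training labels, test bits $q=\sign(Ax)$, number of layers $L$
\FOR{$\ell$ from 1 to $L$, $i$ from 1 to $m$}
\STATE \textbf{train:} draw $\Lambda_{\ell,i}$ and tabulate $r(\ell,i,t,g)$ for all $t$ and $g$
\STATE \textbf{look up:} let $t_{\ell,i}$ be the restriction of $q$ to $\Lambda_{\ell,i}$
\ENDFOR
\STATE \textbf{add:} $\tilde r(g)=\sum_{\ell,i}r(\ell,i,t_{\ell,i},g)$
\STATE \textbf{output:} $\widehat b_x=\argmax_g\tilde r(g)$, with ties going to the smallest label
\end{algorithmic}
\end{algorithm}

When $G=2$, only the difference $\psi_\ell(P_{1|t},P_{2|t})=r(\ell,i,t,2)-r(\ell,i,t,1)$ matters. We call the index \emph{monotone} if, for all nonnegative integers $P,P'$,
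\[
\psi_\ell(P',P)=-\psi_\ell(P,P')\qquad\text{and}\qquad\psi_\ell(P,P'+1)\ge\psi_\ell(P+1,P').
\]
Both \eqref{eq:old} and \eqref{eq:new} are monotone. So are majority votes, raw counts, smoothed log-frequencies and votes cast only by unanimous patterns. Monotonicity is preserved under arbitrary nonnegative weights depending on $\ell$ and $P_t$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Main Results}

Throughout, $n$, $d$, $G$ and $L$ are fixed.

\begin{theorem}\label{thm:upper}
Let $L\ge\min\{d+2,n\}$, and suppose that as $p\to\infty$,
\[
k\to\infty,\qquad k/p\to0,\qquad m\,(k/p)^{1+1/d}\to\infty .
\]
Then Algorithm~\ref{alg} with the capped index is consistent for every $d$-dimensional distribution.
\end{theorem}

The choice $k=\lceil p/\min\{m,p\}^{1/3}\rceil$ meets these conditions for every $d$ whenever $m,p\to\infty$. The next theorem shows that the number of layers cannot be lowered.

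\begin{theorem}\label{thm:lower}
Let $G=2$ and $L<\min\{d+2,n\}$. There are constants $c,p_0>0$ and a family of $d$-dimensional distributions, indexed by $\rho$ in an interval, with the following property. For every $p\ge p_0$, every $m>L$ and every monotone index, the average over $\rho$ of $R-R^*$ is at least $c$. Hence, however $m$ and a monotone index are chosen as functions of $p$, some member of the family has $\limsup_{p\to\infty}(R-R^*)\ge c$.
\end{theorem}

Under smoothness assumptions, Theorem~\ref{thm:upper} has a quantitative form.

\begin{theorem}\label{thm:rate}
Let $d=n-1$ and $L=n$. Suppose that $\mu$ has a density on $\Sph$ lying between two positive constants, and that $\eta$ is H\"older with exponent $\alpha\in(0,1]$. Then the capped index satisfies
\[
R-R^*\le C\Big[\Big(\frac kp\Big)^{\alpha/d}+\frac1{\sqrt k}+\frac1m\Big(\frac pk\Big)^{1+1/d}\Big],
\]
where $C$ depends only on $n$, $G$, the density bounds and the H\"older constant.
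\end{theorem}

Taking $k=\lceil p^{2\alpha/(2\alpha+d)}\rceil$ and $m\ge p^{(d+1+\alpha)/(2\alpha+d)}$ gives $R-R^*=O(p^{-\alpha/(2\alpha+d)})$. This is the minimax rate for H\"older classification in dimension $d$, even from unquantized data \cite{Yang}. For Lipschitz $\eta$ it is reached with $m=p$.

The $s$-sparse unit vectors form a finite union of spheres of dimension $s-1$, so Theorem~\ref{thm:upper} applies to the standard signal model of compressed sensing.

\begin{cor}
Let $s\ge2$. Suppose that $x$ has exactly $s$ nonzero entries and, given their positions, has a density on the corresponding sphere. Then $s+1$ layers suffice for consistency, whatever the ambient dimension.
\end{cor}

\begin{remark}
No fixed number of layers suffices for the index \eqref{eq:old}. Let $\mu$ be uniform, let class 2 be a cap $I$, and let class 1 be its complement. By Lemma~\ref{lem:var} below and the law of large numbers, $(\tilde r(2)-\tilde r(1))/m$ tends in probability to $\sum_{\ell\le L}\E[s_\ell|s_\ell|]$ as $m,p\to\infty$. Here $s_\ell=2\mu(\cell\cap I)/\mu(\cell)-1$, and $\cell$ is the cell of $x$ among $\ell$ random hyperplanes. The sum tends to $-L$ uniformly in $x$ as $I$ shrinks, so a small enough cap is misclassified throughout.
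\end{remark}

\subsection{Proof of Main Results}

Let $\sigma$ be the uniform probability measure on $\Sph$, and let $D(x,\tau)$ be the closed ball with center $x$ and radius $\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm on $\R^G$. Positive constants $c,C$ may change from line to line, and never depend on $m$, $p$ or $k$.

Let $B$ be a standard Gaussian $\ell\times n$ matrix with rows $a_1,\dots,a_\ell$, and put
\[
K_B=\{y\in\Sph:By\ge0\},\qquad \cell_\ell(x)=\{y\in\Sph:\sign(By)=\sign(Bx)\}.
\]
For each selection in layer $\ell$, the cell of $x$ is distributed as $\cell_\ell(x)$. Cell boundaries are almost surely null for any fixed measure, and we ignore them. Changing the signs of rows preserves the law of $B$, so for $\varphi\ge0$,
\begin{equation}\label{eq:flip}
\E\,\varphi(\cell_\ell(x))=2^\ell\,\E[\varphi(K_B);\,x\in K_B].
\end{equation}
Markov's inequality applied to $e^{-\Bin(p,v)/k}$ gives
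\begin{equation}\label{eq:bin}
\PP[\Bin(p,v)\le k]\le e^{1-pv/(2k)}.
\end{equation}
Different selections may share rows of $A$, but this has little effect.

\begin{lemma}\label{lem:var}
Let $\varphi_\ell:\R^{\ell\times n}\to[0,1]$ and $Y=\sum_{\ell\le L}\sum_{i\le m}\varphi_\ell(A^{\Lambda_{\ell,i}})$, where $A^\Lambda$ consists of the rows indexed by $\Lambda$. Then $\Var Y\le L(1+L^2)\,\E Y$.
\end{lemma}

\begin{proof}
Given the selections, each term in layer $\ell$ has mean $\E\varphi_\ell(B)$. Two such terms are independent if their selections are disjoint, and have covariance at most $\E\varphi_\ell(B)$ otherwise. Two selections in the layer meet with probability at most $\ell^2/m$. So the layer has variance at most $m(1+\ell^2)\E\varphi_\ell(B)$. Now apply the Cauchy--Schwarz inequality to the sum over layers.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

Put $\varepsilon=k/p$ and $\delta=\varepsilon^{1/d}$. We show that at least of order $m\delta^{d+1}$ selections vote, and that their errors add up to $o(m\delta^{d+1})$.

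Let $f$ be the density of $\mu$. Call $x$ \emph{regular} if $M$ is a $C^1$ manifold without boundary near $x$, and $x$ is a Lebesgue point of $f$ and of each $f\eta_g$, with $f(x)>0$. Then $\mu$-almost every point is regular. At a regular point, $\mu(D(x,\tau))/\tau^d$ has a positive finite limit as $\tau\to0$, and
\begin{equation}\label{eq:leb}
\int_{D(x,\tau)}\|\eta-\eta(x)\|\,d\mu=o(\tau^d).
\end{equation}

The first lemma explains the value of $L_*$. It takes $d+1$ hyperplanes to enclose a small piece of $M$, and one more to discard the rest of $M$ when $d<n-1$.

\begin{lemma}\label{lem:isolate}
Let $x$ be regular and $\ell=L_*$. There is $c>0$ such that, for all small $\tau$,
\[
\PP\big[\,M\cap D(x,c\tau)\subset M\cap\cell_\ell(x)\subset D(x,\tau)\,\big]\ge c\tau^{d+1}.
\]
If $d=n-1$, then $c$ and the range of $\tau$ depend only on $n$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_{d+1}$ be the vertices of a regular simplex centered at $0\in\R^d$. Then $\min_ig_i\cdot z\le-c|z|$ for all $z$, and this persists under small perturbations of the $g_i$.

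Suppose $d=n-1$, and identify $x^\perp$ with $\R^d$. Consider rows $g_i'+s_ix$, with $g_i'\in x^\perp$ close to $g_i$ and $s_i\in[c_1\tau,2c_1\tau]$. They occur with probability at least $c\tau^{d+1}$, and their cell contains $\Sph\cap D(x,c\tau)$. A point $\xi x+z$ of the cell, with $z\perp x$, has $\xi\ge0$ and $|z|\le Cc_1\tau$. Choosing $c_1$ small proves this case.

Suppose $d\le n-2$, and let $T$ be the tangent space of $M$ at $x$. The linear maps $U:\R^n\to\R^{d+1}$ with $Ux=0$ form a space of dimension $(d+1)(n-1)$. The pairs $(y,U)$ with $y\in M\setminus\{\pm x\}$ and $Ux=Uy=0$ form finitely many $C^1$ manifolds of dimension $d+(d+1)(n-2)$, which is one less. So almost every such $U$ has $M\cap\ker U\subset\{\pm x\}$. Fix one that is also injective on $T$. After a change of coordinates, $U=(\zeta,\lambda)$, where $\zeta$ maps $T$ onto $\R^d$ and $\lambda$ vanishes on $T$. For $\theta>0$ define rows by
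\[
a_i\cdot y=g_i\cdot\zeta(y)-\lambda(y)\quad(i\le d+1),\qquad a_{d+2}\cdot y=\lambda(y)+\theta\,x\cdot y .
\]
On $M$ near $x$ we have $|\zeta(y)|\ge c|y-x|$ and $\lambda(y)=o(|y-x|)$. So on some open neighborhood $O$ of $x$ in $M$,
\begin{equation}\label{eq:corner}
\min_{i\le d+1}a_i\cdot y\le-c|y-x| .
\end{equation}
The inequalities $a_i\cdot y\ge0$, $i\le d+2$, force $\lambda(y)\le0$ and hence $x\cdot y\ge0$. The cones they define therefore decrease to $\ker U\cap\{x\cdot y\ge0\}$ as $\theta\downarrow0$. This set meets $M$ only in $x$. By compactness, we can fix $\theta$ so that $\min_{i\le d+2}a_i\cdot y\le-c$ on $M\setminus O$.

Now perturb $a_{d+2}$ by any vector of length at most $c_1$. For $i\le d+1$, add to $a_i$ a vector of $x^\perp$ of length at most $c_1$, and also $s_ix$ with $s_i\in[c_1\tau,2c_1\tau]$. Such matrices have probability at least $c\tau^{d+1}$. If $c_1$ is small, their cell contains $\Sph\cap D(x,c\tau)$ and misses $M\setminus O$. By \eqref{eq:corner}, it meets $O$ only inside $D(x,\tau)$.
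\end{proof}

If a cell $\cell\ni x$ holds $N$ training points, with class proportions $\widehat\eta(\cell)$, define its \emph{error} as
\[
\one\{1\le N\le k\}\,\|\widehat\eta(\cell)-\eta(x)\|.
\]
Let $\err_\ell(x)$ be the expected error of $\cell_\ell(x)$. Call a nonempty compact set $F$ of regular points \emph{admissible} if there are $c>0$ and a unit vector $e$ such that
\[
\mu(D(z,\tau))\ge c\tau^d\quad\text{and}\quad e\cdot z\ge\tfrac12\qquad\text{for all }z\in F,\ \tau\le1 .
\]
Countably many admissible sets cover $\mu$-almost all of $M$.

\begin{lemma}\label{lem:error}
Let $F$ be admissible and $\ell\ge1$. If $k\to\infty$ and $\varepsilon\to0$, then $\int_F\err_\ell\,d\mu=o(\delta^{d+1})$.
\end{lemma}

\begin{proof}
\emph{Step 1: averaging over the sample.} Fix a cell $\cell$ of mass $v>0$, and let $\eta(\cell)$ be the $\mu$-average of $\eta$ over it. Given $N\ge1$, the mean of $\|\widehat\eta(\cell)-\eta(\cell)\|$ is at most $\sqrt{G/N}$. Also $\E[1/N;N\ge1]\le2/(pv)$. By \eqref{eq:bin} and Cauchy--Schwarz, the expected error is at most
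$Ce^{-v/(4\varepsilon)}\big(\|\eta(\cell)-\eta(x)\|+(pv)^{-1/2}\big)$.
Hence \eqref{eq:flip} gives
\begin{equation}\label{eq:Phi}
\int_F\err_\ell\,d\mu\le C\,\E\,\Phi(K_B),\qquad
\Phi(\cell)=e^{-v/(4\varepsilon)}\int_{F\cap\cell}\Big(\|\eta(\cell)-\eta\|+\frac1{\sqrt{pv}}\Big)d\mu ,
\end{equation}
with $\Phi=0$ if $v=0$. We have $\Phi\le C\varepsilon e^{-v/(8\varepsilon)}$. The term $1/\sqrt{pv}$ contributes at most $C\varepsilon k^{-1/2}e^{-v/(8\varepsilon)}$.

\emph{Step 2: moving all the hyperplanes together.} Write $a_i=a_i^\circ+w$, where $w$ is the mean of the rows, and write $w=w'+te$ with $w'\perp e$. The three variables $(a_i^\circ)_i$, $w'$ and $t$ are independent Gaussians. With $h(y)=\max_i(-a_i^\circ\cdot y)$,
\[
K_B=\{y\in\Sph:w\cdot y\ge h(y)\}.
\]
Fix $(a_i^\circ)$ and $w'$, and let $t$ increase. The cell first meets $F$ at the time
\[
t_0=\min_{y\in F}\frac{h(y)-w'\cdot y}{e\cdot y},
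\]
at a minimizer $z$. Before that time, $\Phi=0$. Let $w_0=w'+t_0e$, let $K_s$ be the cell at time $t_0+s$, and let $v(s)=\mu(K_s)$.

Put $H=1+\max_i|a_i^\circ+w'|$. Then $|t_0|\le2H$, so the rows at time $t_0$ have length at most $3H$. It follows that $K_s$ contains all unit vectors within distance $\min\{1/4,s/(12H)\}$ of $z$. Thus $v(s)\ge c\min\{1,s/H\}^d$. The times $s>H$ contribute $O(e^{-c/\varepsilon})$ to $\E\Phi$. For the other times substitute $s=\delta\tau$. Since $t$ has a bounded density and $\varepsilon\delta=\delta^{d+1}$,
\[
\frac{\E\,\Phi(K_B)}{\delta^{d+1}}\le C\,\E\int_0^{H/\delta}\frac{\Phi(K_{\delta\tau})}{\varepsilon}\,d\tau+o(1).
\]
The integrand is at most $Ce^{-c(\tau/H)^d}$, and $\E H<\infty$. By dominated convergence, it suffices to show that almost surely
\begin{equation}\label{eq:goal}
\Phi(K_{\delta\tau})/\varepsilon\to0\qquad\text{for every }\tau>0 .
\end{equation}
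By Step 1, this holds whenever $v(s)/s^d\to\infty$ as $s\downarrow0$.

\emph{Step 3: the first contact is at a single point.} Let $S$ be the support of $\mu$, and consider the closed convex set
\[
\Omega=\{w\in\R^n:w\cdot y\le h(y)\text{ for all }y\in S\}.
\]
If $w_0\notin\Omega$, then a fixed neighborhood of some point of $S$ lies in $K_s$ for all small $s$. In that case $v(s)$ is bounded below, and \eqref{eq:goal} holds. So assume $w_0\in\Omega$. Every $y\in S$ with $w_0\cdot y=h(y)$ is then an outer normal of $\Omega$ at $w_0$. In particular, $z$ is one.

Let $\Omega'$ be the projection of $\Omega$ onto $e^\perp$. The function $\vartheta(w'')=\sup\{t:w''+te\in\Omega\}$ is finite and concave on $\Omega'$, and $\vartheta(w')=t_0$, because $e\cdot z>0$. Both $\Omega'$ and $\vartheta$ depend only on $(a_i^\circ)$. The boundary of a convex set is null, and a concave function is differentiable almost everywhere. We may therefore assume that $w'$ is interior to $\Omega'$ and that $\vartheta$ is differentiable at $w'$. The first property excludes outer normals at $w_0$ with $e\cdot y=0$. The second shows that $z$ is the only unit outer normal with $e\cdot y>0$.

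If $y_s\in K_s\cap S$ and $s>0$, then
\[
h(y_s)\le w_0\cdot y_s+s\,e\cdot y_s\le h(y_s)+s\,e\cdot y_s .
\]
So any limit point $y\in S$ of the $y_s$ as $s\downarrow0$ has $e\cdot y\ge0$ and $w_0\cdot y=h(y)$. This forces $y=z$. Thus $K_s\cap S$ shrinks to $z$.

\emph{Step 4: the shape near the contact point.} Let $a_i$ now denote the rows at time $t_0$. Put $J=\{i:a_i\cdot z=0\}$, and let $T$ be the tangent space of $M$ at $z$.

Suppose that some nonzero $\xi\in T$ has $a_i\cdot\xi\ge0$ for all $i\in J$. Then the open convex set
\[
\Pi=\{\xi\in T:a_i\cdot\xi+e\cdot z>0\text{ for all }i\in J\}
\]
contains a ray, and so has infinite volume. Parametrize $M$ near $z$ by $\chi(\xi)=z+\xi+o(|\xi|)$. For each $\xi\in\Pi$ we have $\chi(s\xi)\in K_s$ for all small $s$. Since $z$ is a Lebesgue point with $f(z)>0$, it follows that $v(s)/s^d\to\infty$, and \eqref{eq:goal} holds.

Otherwise, $\min_{i\in J}a_i\cdot y\le-c|y-z|$ for $y\in M$ near $z$. Points of $K_s$ satisfy $a_i\cdot y\ge-s$. By Step 3, $K_s\cap S\subset D(z,s/c)$ for small $s$. Then \eqref{eq:leb} gives
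\[
\int_{K_s}\|\eta(K_s)-\eta\|\,d\mu\le2\int_{K_s}\|\eta-\eta(z)\|\,d\mu=o(s^d).
\]
Since $s^d=\varepsilon\tau^d$ and $k\to\infty$, we again obtain \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W$ be the number of selections whose cell at $x$ holds between $1$ and $k$ training points. Let $\Sigma$ be the sum of their errors. Put $\gap=\max_g\eta_g(x)-\eta_{\widehat b_x}(x)$, so that $R-R^*=\E\gap$. The label $\widehat b_x$ receives at least as large a total vote as the Bayes label, and therefore
\begin{equation}\label{eq:gap}
W\cdot\gap\le\Sigma .
\end{equation}
For regular $x$, apply Lemma~\ref{lem:isolate} with $\tau$ a small fixed multiple of $\delta$, so that both balls have mass between $c\varepsilon$ and $\varepsilon/2$. With probability at least $1-C/k$, both hold between $1$ and $k$ training points. In that case every selection realizing the event of Lemma~\ref{lem:isolate} is counted in $W$. Lemma~\ref{lem:var} and Chebyshev's inequality give
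\begin{equation}\label{eq:W}
\PP[\,W<cm\delta^{d+1}\mid x\,]\le\frac Ck+\frac{C}{m\delta^{d+1}}
\end{equation}
for small $\delta$, with constants depending on $x$. The right side tends to zero. For admissible $F$, Lemma~\ref{lem:error} gives $\E[\Sigma;x\in F]=o(m\delta^{d+1})$. By \eqref{eq:gap}, $\gap\cdot\one\{x\in F\}\to0$ in probability. Countably many such $F$ cover almost all points, and $\gap\le1$, so $\E\gap\to0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

By restricting to a subspace, we may assume that $n\in\{d+1,d+2\}$ and $L\le n-1$. The cone over any cell then contains a line, so the cell reaches far from the test point. We construct an ``island'' on which class 2 is the better label, but whose cells are usually dominated by distant points of class 1.

\medskip\noindent\emph{The distributions.} We define the island $I$, a background measure $\nu$ and a function $\kappa$ on $\Sph$.
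\begin{itemize}
\item If $n=d+1$, let $I$ be a small closed cap, let $\nu$ be the restriction of $\sigma$ to its complement, and put $\kappa\equiv1$.
\item If $n=d+2$, let $I$ be the great sphere orthogonal to $e_0=(1,\dots,1)/\sqrt n$. Let $\nu$ be the sum of the uniform measures on the great spheres orthogonal to the coordinate vectors $e_1,\dots,e_n$. Put $\kappa(u)=\min_{0\le j\le n}|u\cdot e_j|$.
\end{itemize}
Let $H=\R^n$ in the first case and $H=e_1^\perp$ in the second. Fix $y_0\in(\Sph\cap H)\setminus I$ near which $\nu$ is the uniform measure on $\Sph\cap H$. Let $\mu_2$ be the uniform probability measure on $I$, and let $\mu_1$ be the probability measure proportional to $|y-y_0|^{1/2-d}\,\nu(dy)$. The singularity at $y_0$ serves to defeat indices that listen only to nearly unanimous cells.

Set $\mu=(1-\rho)\mu_1+\rho\mu_2$, with $\eta_2=2/3$ on $I$ and $\eta_2=0$ elsewhere. We draw $\rho$ uniformly from $[\rho_0/2,\rho_0]$, where $\rho_0$ is a small constant chosen at the end. Probabilities below include this draw.

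Choose a compact set $I'\subset I$ with $\mu_2(I')>0$ on which $x\ne-y_0$ and $\kappa\big((x-y_0)/|x-y_0|\big)>0$. Fix a test point $x\in I'$. All constants below are uniform in $x\in I'$ and independent of $\rho_0$.

\medskip\noindent\emph{Geometric facts.} Appendix~\ref{app:cyl} shows that if $u\in\Sph$ and $E$ is a Borel cone with $E+\R u=E$, then
\begin{equation}\label{eq:cyl}
\mu_1(E)\ge c\,\sigma(E),\qquad \nu(E)+\mu_2(E)\le C\sigma(E)/\kappa(u).
\end{equation}
Appendix~\ref{app:thin} shows that for $2\le\ell\le n$ and all $\varepsilon>0$,
\begin{equation}\label{eq:thin}
\PP[\sigma(K_B)\le\varepsilon]\le C\varepsilon^{(n-\ell+1)/(\ell-1)}.
\end{equation}
Let $2\le\ell\le n-1$, $\gamma=n/(\ell-1)$ and $\omega=\sigma(\cell_\ell(x))$. The law of $\omega$ does not depend on $x$. Averaging \eqref{eq:flip} over the sphere and using \eqref{eq:thin} gives $\PP[\omega\le\varepsilon]\le C\varepsilon^\gamma$. With \eqref{eq:bin}, this yields
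\begin{equation}\label{eq:few}
\PP[\Bin(p,c\omega)\le k]\le C(k/p)^\gamma .
\end{equation}
In this proof $k$ ranges over all positive integers.

Let $V$ be the row space of $B$, let $P_V$ be the orthogonal projection onto it, and put $\bar x=P_Vx/|P_Vx|$. Express the rows of $B$ in an orthonormal basis of $V$ whose last vector is $\bar x$. By the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW}, $V$ is uniformly distributed, and given $V$ the resulting $\ell\times\ell$ matrix has density proportional to $|\det|^{n-\ell}$ times the standard Gaussian density. In particular, $\omega$ is independent of $V$.

\medskip\noindent\emph{Votes for and against.} For $k/2<j\le k$, let $Z^+_{\ell,k,j}$ be the probability, given the training data, that $\cell_\ell(x)$ holds exactly $k$ training points, at least $j$ of which have label 2. Define $Z^-_{\ell,k,j}$ in the same way with label 1. The next two lemmas compare these quantities for $2\le\ell\le n-1$ and small $\rho_0$.

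\begin{lemma}\label{lem:plus}
We have $\E Z^+_{\ell,k,j}\le C\rho_0^{1/4}k^{\gamma-1}p^{-\gamma}$. If $j>3k/4$, the bound holds with an additional factor $e^{-k/72}$.
\end{lemma}

\begin{proof}
We bound the probability of the event $\mathcal A$ that the cell holds exactly $k$ points, more than half of them in $I$. The additional factor then follows from Hoeffding's inequality for the labels, given the positions.

Let $v_i=\mu_i(\cell_\ell(x))$ and $v=v_1+\rho(v_2-v_1)$. By \eqref{eq:cyl}, both $v_1$ and $v$ are at least $c\omega$.

Consider first the cells with $v_2\le v_1/\sqrt{\rho_0}$. The island carries at most a fraction $2\sqrt{\rho_0}$ of their mass. Given that such a cell holds $k$ points, $\mathcal A$ has probability at most $2^k(2\sqrt{\rho_0})^{k/2}\le C\rho_0^{1/4}/k$. Multiplying by \eqref{eq:few} gives the required bound.

Now consider the cells with $v_2>v_1/\sqrt{\rho_0}$. Let $u$ be a uniform unit vector in $V^\perp$. It is uniform on $\Sph$ and independent of $\omega$. By \eqref{eq:cyl}, these cells have $\kappa(u)\le C\sqrt{\rho_0}$, an event of probability at most $C\sqrt{\rho_0}$. Given the cell and $\rho$, Markov's inequality bounds the probability of $\mathcal A$ by
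\[
\frac{2\rho v_2}{v}\binom pk v^k(1-v)^{p-k}=\frac{2\rho v_2}{k}\,\beta_k(v),
\]
where $\beta_k$ is the density of the $k$-th smallest of $p$ independent uniform variables. Average over $\rho$, using $dv/d\rho\ge v_2/2$. The result is at most
\[
\frac8k\int_{v_1}^1\beta_k(v)\,dv=\frac8k\,\PP[\Bin(p,v_1)<k].
\]
By the independence of $u$ and $\omega$, and by \eqref{eq:few}, these cells contribute at most $C\sqrt{\rho_0}\,k^{\gamma-1}p^{-\gamma}$.
\end{proof}

\begin{lemma}\label{lem:minus}
Let $p$ be large. For each $\rho\le\rho_0$ and each fixed triple $(\ell,k,j)$, the applicable inequality below holds with probability at least $1/2$:
\begin{align*}
\text{\rm(a)}\quad Z^-_{\ell,k,j}&\ge c\,k^{\gamma-1}p^{-\gamma}&&\text{if }j\le3k/4\text{ and }k\le4\rho_0p,\\
\text{\rm(b)}\quad Z^-_{\ell,k,j}&\ge c\,k^{-C}p^{-\gamma}&&\text{if }j>3k/4\text{ and }k\le\log^2p.
\end{align*}
\end{lemma}

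\begin{proof}
\emph{Step 1: good subspaces.} On the half-space $y\cdot\bar x>0$, define
\[
\pi_V(y)=\frac{P_Vy}{y\cdot\bar x}-\bar x\ \in\ V\cap\bar x^\perp\cong\R^{\ell-1}.
\]
We claim that there is $h_0>0$ such that for $h\le h_0$, with probability at least $ch^{\ell-1}$, the subspace $V$ is \emph{good} in the following sense. On the ball $|z|\le h/2$, the image of $\mu_1$ under $\pi_V$ has density between $ch^{-1/2}$ and $Ch^{-d}$, and the image of $\mu_2$ has density at most $C$.

Let $u_0=(x-y_0)/|x-y_0|$. Choose an $\ell$-dimensional subspace $V_0\perp u_0$ containing $x+y_0$. Then $\pi_{V_0}(y_0)=0$. Tilting a direction of $V_0\cap(x+y_0)^\perp$ towards $u_0$ moves $\pi_V(y_0)$ along that direction at a nonzero rate. So $V\mapsto\pi_V(y_0)$ is a submersion at $V_0$. Hence the $V$ in a small fixed neighborhood of $V_0$ with $h\le|\pi_V(y_0)|\le2h$ have probability at least $ch^{\ell-1}$. We check that they are good.

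The space $V^\perp$ contains a unit vector $u$ near $u_0$, so $\kappa(u)\ge c$. The image of $\sigma$ has bounded density. By \eqref{eq:cyl}, so do the images of $\nu$ and $\mu_2$. Since $\pi_V$ is Lipschitz near $y_0$, the condition $|\pi_V(y)|\le h/2$ implies $|y-y_0|\ge ch$. This gives both upper bounds.

Next, $P_{V_0}H=V_0$, because $H+\R u_0=\R^n$. So $\pi_V$ restricted to the $d$-dimensional sphere $\Sph\cap H$ is a submersion near $y_0$, uniformly in $V$. For $|z|\le h/2$, its fiber over $z$ has $(d-\ell+1)$-dimensional volume at least $ch^{d-\ell+1}$ inside $D(y_0,Ch)$. By the coarea formula, the image of $\mu_1$ has density at least $ch^{d-\ell+1}h^{1/2-d}\ge ch^{-1/2}$ at $z$. This proves the claim.

\emph{Step 2: nested cells.} Given $V$, write the $i$-th row of $B$ in coordinates as $(g_i,t\theta_i)$, where $\theta\in\R^\ell$ is a unit vector and $t>0$. Restrict the \emph{shape} $(g,\theta)$ to a small fixed neighborhood in which the $g_i$ are close to the vertices of a centered regular simplex and $\theta$ is close to $(1,\dots,1)/\sqrt\ell$. For $t\le1$, the density of $(g,\theta,t)$ there is at least $ct^{n-\ell}t^{\ell-1}=ct^{n-1}$. The cell of $x$ is
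\[
K_t=\pi_V^{-1}(t\Delta),\qquad\Delta=\{z:g_i\cdot z+\theta_i\ge0\text{ for all }i\},
\]
and $\Delta$ lies between two fixed balls centered at $0$. Let $V$ be good and $t\le ch$. As a function of $\xi=t^{\ell-1}$, the mass $\mu(K_t)$ has slopes between $ch^{-1/2}$ and $Ch^{-d}$. The island carries at most a fraction $C\rho h^{1/2}$ of this mass.

\emph{Step 3: the time spent with exactly $k$ points.} Take $h=h_0$ in case (a), and $h=h_0/k^2$ in case (b). Fix a good $V$ and a shape. For small $\rho_0$ and large $p$, the mass $\mu(K_t)$ reaches $32k/p$ within the range $t\le ch$. Up to that level, the masses at which training points enter $K_t$ are distributed as uniform order statistics $U_{(1)}<U_{(2)}<\cdots$. With probability at least $7/8$,
\[
U_{(k)}\ge\frac k{32p},\qquad U_{(k+1)}-U_{(k)}\ge\frac1{32p},\qquad U_{(k+1)}\le\frac{32k}p .
\]
The cell of mass $32k/p$ holds on average at most $C\rho h^{1/2}k$ island points. With probability at least $7/8$, it therefore holds at most $k/4$ of them in case (a), and none in case (b).

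Call the pair consisting of $V$ and the shape \emph{successful} if both events occur. Let $\xi_k$ and $\xi_{k+1}$ be the values of $\xi$ at the $k$-th and $(k+1)$-th entries. For a successful pair, every cell between these entries is counted by $Z^-_{\ell,k,j}$. Also $\xi_k\ge ch^dk/p$ and $\xi_{k+1}-\xi_k\ge ch^d/p$. So the integral of $t^{n-1}$ between the two entries is
\[
\frac{\xi_{k+1}^\gamma-\xi_k^\gamma}{n}\ge c\,h^{d\gamma}k^{\gamma-1}p^{-\gamma}.
\]
Each pair is successful with probability at least $3/4$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the successful pairs make up at least half the measure of all pairs. On that event $Z^-_{\ell,k,j}\ge c\,h^{\ell-1+d\gamma}k^{\gamma-1}p^{-\gamma}$, which gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal G$ be the event that the training data has the following three properties.
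\begin{enumerate}
\item At most $2\rho_0p$ points lie in $I$.
\item Every open hemisphere holds more than $4\rho_0p$ points.
\item In every cell of at most $n$ hyperplanes that holds more than $\log^2p$ points, at most three quarters of the labels are 2.
\end{enumerate}
For small $\rho_0$ we have $\PP[\mathcal G]\to1$. The first property follows from the law of large numbers. The second follows from \eqref{eq:cyl} and the uniform law of large numbers for half-spaces. For the third, the cells cut out only polynomially many subsets of the sample, so Hoeffding's inequality and a union bound apply. See \cite[Chapters 12--13]{DGL} for these facts about half-spaces.

Call $(\ell,k,j)$ \emph{relevant} if $\ell\ge2$ and it falls under (a) or (b) of Lemma~\ref{lem:minus}. On $\mathcal G$, we have $Z^+_{\ell,k,j}=0$ for all other triples. Since $k^Ce^{-k/72}$ is bounded, Lemmas~\ref{lem:plus} and~\ref{lem:minus} provide, for each relevant triple, a number $z_{\ell,k,j}>0$ with
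\begin{equation}\label{eq:compare}
\PP[Z^-_{\ell,k,j}\ge z_{\ell,k,j}]\ge\tfrac12,\qquad\E Z^+_{\ell,k,j}\le C\rho_0^{1/4}z_{\ell,k,j}.
\end{equation}

An index may give enormous weight to rare cells, so we truncate it. For $T>0$, let $\psi_\ell^T$ be $\psi_\ell/T$ clipped to $[-1,1]$. This is again monotone. So there are coefficients $q_{\ell,k,j}\ge0$ such that, when $P+P'=k$,
\[
\psi^T_\ell(P,P')=\sum_{k/2<j\le k}q_{\ell,k,j}\big(\one\{P'\ge j\}-\one\{P\ge j\}\big).
\]
Let $Y^+$ and $Y^-$ be the sums of the positive and of the negative parts of $\psi_\ell^T$ over all $mL$ cells of $x$. Their means given the data are $m\sum q_{\ell,k,j}Z^\pm_{\ell,k,j}$. If $Y^+<1\le Y^-$, then no positive vote was clipped and $\widehat b_x=1$.

The function $T\mapsto\E[Y^+;\mathcal G]$ is continuous, nonincreasing, and tends to $0$ at infinity. Suppose first that it never reaches $1/10$. Letting $T\downarrow0$ shows that, with probability at least $9/10-o(1)$, no vote favors class 2. In that event $\widehat b_x=1$.

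Otherwise, choose $T$ with $\E[Y^+;\mathcal G]=1/10$. Then $\PP[Y^+\ge1]\le1/10+o(1)$. Put $\Gamma=m\sum q_{\ell,k,j}z_{\ell,k,j}$, summed over relevant triples. By \eqref{eq:compare}, $\Gamma\ge c\rho_0^{-1/4}$. The variable
\[
m\sum_{\text{relevant}}q_{\ell,k,j}\,z_{\ell,k,j}\,\one\{Z^-_{\ell,k,j}\ge z_{\ell,k,j}\}
\]
is at most $\Gamma$ and has mean at least $\Gamma/2$. It is therefore at least $\Gamma/4$ with probability at least $1/3$. On that event, the mean of $Y^-$ given the data is at least $\Gamma/4$. Apply Lemma~\ref{lem:var} conditionally on the data. If $\rho_0$ is small enough, it gives $Y^-\ge1$ with conditional probability at least $3/4$. Hence $\PP[\widehat b_x=1]\ge1/4-1/10-o(1)$.

In both cases $\PP[\widehat b_x=1]\ge1/8$ for $p\ge p_0$, where $p_0$ does not depend on $m$, on the index or on $x\in I'$. Choosing label 1 on the island costs $1/3$. So the average excess risk is at least $\rho_0\mu_2(I')/48$. The last assertion of the theorem follows from the reverse Fatou lemma.
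\end{proof}

\subsubsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
We return to $\varepsilon=k/p$ and $\delta=\varepsilon^{1/d}$. We may assume that $\varepsilon$ is small, since otherwise the bound is trivial. Now \eqref{eq:W} holds uniformly in $x$. Inequality \eqref{eq:Phi} did not use admissibility, so it holds with $F=\Sph$. Together with \eqref{eq:gap}, these give
\[
R-R^*\le\frac Ck+\frac C{m\delta^{d+1}}+\frac C\delta\sum_{\ell\le n}\E\Big[e^{-c\sigma(K_B)/\varepsilon}\big((\diam K_B)^\alpha+k^{-1/2}\big)\Big].
\]
Appendix~\ref{app:thin} shows that for $\ell\le n$ and all $\varepsilon'>0$,
\begin{equation}\label{eq:diam}
\E[\diam K_B;\ \sigma(K_B)\le\varepsilon']\le C(\varepsilon')^{2/(n-1)}.
\end{equation}
Also $\PP[\sigma(K_B)\le\varepsilon']\le C(\varepsilon')^{1/d}$, by \eqref{eq:thin} if $\ell\ge2$ and trivially if $\ell=1$. Integrating these two bounds gives
\[
\E\,e^{-c\sigma(K_B)/\varepsilon}\le C\delta,\qquad\E\big[e^{-c\sigma(K_B)/\varepsilon}\diam K_B\big]\le C\delta^2 .
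\]
By H\"older's inequality, the expectation with $(\diam K_B)^\alpha$ is at most $C\delta^{1+\alpha}$. The theorem follows.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

With the index of \cite{NSW}, no fixed number of layers serves all class shapes. With the capped index, $\min\{d+2,n\}$ layers do, and no monotone index manages with fewer. The number of layers that is really needed is thus set by the dimension of the data alone.

The saving is paid for in measurements. Our analysis uses more than $\delta^{-(d+1)}$ selections to resolve the scale $\delta$, and almost all of them abstain at any given test point. The constants also depend on the dimension. We have run no experiments, and we make no claim that the capped index is better at the problem sizes of \cite{NSW}.

Three questions remain open. Theorem~\ref{thm:lower} uses monotonicity, and we do not know whether an index that sometimes votes against the majority could save layers through cancellation. Theorem~\ref{thm:upper} does not cover fractal distributions. Finally, the rate in Theorem~\ref{thm:rate} is proved only on the whole sphere, and it would be interesting to extend it to curved manifolds.

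\appendix

\section{Elementary Computations}

\subsection{Derivation of \eqref{eq:cyl}}\label{app:cyl}

Since $\mu_1\ge c\nu$, it is enough to prove the lower bound for $\nu$.

Let $n=d+1$. Write $y=\theta\cos\phi+u\sin\phi$, with $\theta$ a unit vector in $u^\perp$ and $|\phi|\le\pi/2$. Under $\sigma$, the variables $\theta$ and $\phi$ are independent, and $\phi$ has a bounded density. Membership in $E$ depends only on $\theta$. For each $\theta$, a cap of angular radius $\tau$ occupies a set of $\phi$ of length at most $2\tau$. So a small enough cap $I$ has $\sigma(E\cap I)\le\sigma(E)/2$ for all $u$ and $E$. This is the lower bound, and the upper bound is immediate.

Let $n=d+2$. The uniform measure of $E$ in $\Sph\cap e_j^\perp$ is the probability that a standard Gaussian vector of $e_j^\perp$, projected onto $u^\perp$, lies in $E$. The projected vector has covariance eigenvalues $1,\dots,1,\kappa_j^2$, where $\kappa_j=|u\cdot e_j|$. The direction of a centered Gaussian vector in $\R^{n-1}$ with covariance $\Xi$ has density
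\[
(\det\Xi)^{-1/2}(\theta^\top\Xi^{-1}\theta)^{-(n-1)/2}
\]
relative to the uniform law. When $\kappa_j>0$, this lies between $\kappa_j^{n-2}$ and $1/\kappa_j$. The upper bound follows. So does the lower bound, because $\kappa_j\ge n^{-1/2}$ for some $j\ge1$.

\subsection{Derivation of \eqref{eq:thin} and \eqref{eq:diam}}\label{app:thin}

Let $2\le\ell\le n$. Let $U$ be the span of the differences $a_i-a_j$, and let $w$ be the mean row, which is independent of these differences. Write the projection of $w$ onto $U^\perp$ as $\lambda_0e$, with $\lambda_0>0$ and $|e|=1$. Then $a_i=g_i+\lambda_0e$ with $g_i\in U$. Since $U^\perp$ has dimension $n-\ell+1$, we have $\PP[\lambda_0\le\theta]\le C\theta^{n-\ell+1}$.

Let $|B|$ be the Frobenius norm and put
\[
s=\max_{y\in\Sph}\min_i\frac{a_i\cdot y}{|B|}\ \ge\ \frac{\lambda_0}{|B|}.
\]
A maximizer $y^*$ lies in the row space, and the cone $\{By\ge0\}$ contains $D(y^*,s)$. Hence $\sigma(K_B)\ge cs^{\ell-1}$. Since $B/|B|$ is independent of $|B|$, a scale-invariant event keeps its probability when we condition on $|B|\le1$. So $\PP[\lambda_0\le\theta|B|]\le C\,\PP[\lambda_0\le\theta]$, and \eqref{eq:thin} follows.

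For $\ell=1$, \eqref{eq:diam} is trivial. For $2\le\ell<n$ it follows from \eqref{eq:thin}. It does so for $\ell=n=2$ as well, because then $\diam K_B\le C\sigma(K_B)$.

Let $\ell=n\ge3$. By convexity, $K_B$ contains a point whose angle to $y^*$ lies between $\frac12\diam K_B$ and $\pi/2$. Taking the convex hull of this point, the origin and $D(y^*,s)$ gives
\[
\sigma(K_B)\ge c\,s^{n-2}\diam K_B .
\]
Let $\lambda_1$ be the distance in $U$ from $0$ to the boundary of the simplex with vertices $g_i$. If $0$ lies in this simplex, then every $\xi e+z\in K_B$ with $z\in U$ has $\lambda_1|z|\le\lambda_0\xi$, so $\diam K_B\le C\lambda_0/\lambda_1$. If not, some unit vector $z\in U$ has $g_i\cdot z\ge\lambda_1$ for all $i$, so $s\ge\lambda_1/|B|$. In either case $\lambda_1\le Cs|B|/\diam K_B$.

Given the differences, the event $\lambda_1\le\theta'$ confines the projection of $w$ onto $U$ to $n$ slabs of width $2\theta'$. This projection is independent of $\lambda_0$. Using scale invariance again, we get $\PP[\lambda_0\le\theta|B|,\ \lambda_1\le\theta'|B|]\le C\theta\theta'$. Therefore
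\[
\PP[\sigma(K_B)\le\varepsilon',\ \diam K_B\ge\tau]\le\frac C\tau\Big(\frac{\varepsilon'}\tau\Big)^{2/(n-2)}.
\]
Integrate this over $\tau\ge(\varepsilon')^{1/(n-1)}$, and use \eqref{eq:thin} for smaller $\tau$. Each range contributes at most $C(\varepsilon')^{2/(n-1)}$, which proves \eqref{eq:diam}.

\begin{thebibliography}{99}

\bibitem{BDL} G.~Biau, L.~Devroye and G.~Lugosi. Consistency of random forests and other averaging classifiers. \emph{J. Mach. Learn. Res.}, 9:2015--2033, 2008.

\bibitem{Bonnet} G.~Bonnet. Small cells in a Poisson hyperplane tessellation. \emph{Adv. Appl. Math.}, 95, 2018. arXiv:1702.01964.

\bibitem{BB} P.~Boufounos and R.~Baraniuk. 1-bit compressive sensing. In \emph{Proc. Conf. Inform. Science and Systems}, 2008.

\bibitem{Breiman} L.~Breiman. Population theory for boosting ensembles. \emph{Ann. Statist.}, 32(1):1--11, 2004.

\bibitem{DT} S.~Dasgupta and C.~Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.

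\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{MN1} D.~Molitor and D.~Needell. Hierarchical classification using binary data. arXiv:1807.08825, 2018.

\bibitem{MN2} D.~Molitor and D.~Needell. An iterative method for classification of binary data. arXiv:1809.03041, 2018.

\bibitem{MGS} J.~Mourtada, S.~Ga\"iffas and E.~Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.}, 48(4):2253--2276, 2020.

\bibitem{NSW} D.~Needell, R.~Saab and T.~Woolf. Simple classification using binary data. \emph{J. Mach. Learn. Res.}, 19, 2018. arXiv:1707.01945.

\bibitem{OT} E.~O'Reilly and N.~M.~Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541, 2021.

\bibitem{ferns} M.~\"Ozuysal, M.~Calonder, V.~Lepetit and P.~Fua. Fast keypoint recognition using random ferns. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 32(3):448--461, 2010.

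\bibitem{SW} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{Scornet} E.~Scornet. Random forests and kernel methods. \emph{IEEE Trans. Inform. Theory}, 62(3), 2016. arXiv:1502.03836.

\bibitem{Sinha} K.~Sinha. Non-parametric classification via expand-and-sparsify representation. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{WS} Y.~Wang and C.~Scott. Consistent interpolating ensembles via the manifold-Hilbert kernel. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2205.09342.

\bibitem{Yang} Y.~Yang. Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory}, 45(7):2271--2284, 1999.

\end{thebibliography}

\end{document}
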